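# A Gentler Wakeup Call: Tight Bounds for Symmetry Breaking with Costly Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the wakeup problem, an unknown number $n$ of anonymous devices must produce one successful transmission on a shared channel without collision detection. Biswas and Young charge a known delay $C$ for each collision and seek to minimize the larger of the expected latency and the expected collision cost. For devices that start together, they obtain $O(C^{1/2+2\epsilon})$ when $C$ exceeds roughly $\log^{1/\epsilon}n$. Otherwise, their bound is a power of $\log n$ whose degree grows with $1/\epsilon$.

For the same setting, we find the optimal exponents in both regimes. We also eliminate $\epsilon$: one algorithm has expected latency $O(\sqrt C+\log n)$ and expected collision cost $O(\sqrt C\log n\,(\log\log n)^2+\log^3 n)$. When a bound $N\ge n$ is known, the optimal worst-case value of the objective is $\Theta(\sqrt{C\log N}+\log N\log C)$. Our lower bounds apply to every algorithm that uses private randomness. Finally, for at most $N$ adversarial arrivals and no global clock, we achieve $O(\sqrt{C\log N}+\log^2N)$, which is also optimal.

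## 1 Introduction

Devices that share a channel cannot coordinate until one of them has been heard. The **wakeup problem** asks them to reach this point by producing a slot with exactly one sender. Its classical performance measure is the **latency**, the number of slots used.

Latency treats a silent slot and a **collision** alike. In systems such as WiFi, a collision is far more expensive [2]. Biswas and Young [5] therefore assign each collision a cost $C$. They show that when $C$ is large, latency and collision cost can both be kept well below $C$ in expectation. Their algorithm, Aim-High, starts with a tiny sending probability and raises it slowly.

**What Remains Open?** For large $C$, the upper and lower bounds in [5] differ by a power of $C$. Such a gap persists in the recent extension to dynamic arrivals [6]. Both lower bounds concern restricted classes of algorithms, and neither grows with $n$. They therefore do not say how much of the cost is due to not knowing $n$, or which power of $\log n$ is needed when $C$ is small. We answer these questions.

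### 1.1 Model and Notation

We work in the model of [5] and identify each device with its packet. There are $n\ge2$ packets, and $n$ is unknown. Packets have no identifiers and run the same algorithm with independent private coins. Except in Theorem 5 and Section 6, they all start in slot 1.

**Communication.** A slot is *empty*, a *success*, or a *collision* according to whether zero, one, or at least two packets send in it. The execution ends at the first success. There is no collision detection, so until then a packet learns only that no success has occurred. An algorithm is *fair* if, in each slot, all packets send independently with a common, predetermined probability.

**Metrics.** The cost $C\ge4$ is known. Let $T(n)$ be the expected latency and $K(n)$ the expected number of collisions. The expected collision cost is $CK(n)$, and the objective is
$$\operatorname{cost}(n)=\max\{T(n),\,CK(n)\}.$$
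The assumption $C=O(\operatorname{poly}(n))$ made in [5] is not needed for our upper bounds. We discuss its effect on the lower bounds after Theorem 4.

**Notation.** We write $\lg$ for $\log_2$ and $[R]$ for $\{1,\dots,R\}$. Hidden constants may depend on the parameters $\epsilon$ and $g$ below, but never on $n$, $N$ or $C$.

### 1.2 Our Results

Our static upper bounds come from different settings of one fair algorithm, **Taper**. For a constant $\epsilon\in(0,1)$, define
$$\alpha=\frac12+\frac1{2\epsilon},\qquad \beta=\frac{3+\epsilon}{1+\epsilon}\in(2,3),\qquad \gamma=\max\{\alpha,\beta\}.$$
Note that $\gamma=\alpha$ whenever $\epsilon\le\sqrt5-2\approx0.236$.

**Theorem 1.** *For every constant $\epsilon\in(0,1)$, Taper can be set to have the following costs, with no knowledge of $n$.*

1. *If $C\ge\lg^{1/\epsilon}n$, the expected latency and expected collision cost are both $O(C^{(1+\epsilon)/2})$.*
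2. *Otherwise, the expected latency is $O(\log^\alpha n)$ and the expected collision cost is $O(\log^\gamma n)$.*

This improves all four bounds in the main theorem of [5], as the table shows. (One version of [5] has 4 in place of 5 in the last two rows, which does not affect the comparison.)

| | Aim-High [5] | Taper |
|---|---|---|
| Large $C$: latency | $C^{1/2+2\epsilon}$ | $C^{1/2+\epsilon/2}$ |
| Large $C$: collision cost | $C^{1/2+\epsilon}$ | $C^{1/2+\epsilon/2}$ |
| Small $C$: latency | $\log^{5+1/(2\epsilon)}n$ | $\log^{1/2+1/(2\epsilon)}n$ |
| Small $C$: collision cost | $\log^{5+3/(2\epsilon)}n$ | $\log^{1/2+1/(2\epsilon)}n+\log^\beta n$ |

A second setting removes both $\epsilon$ and the division into cases.

**Theorem 2.** *Let $g:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing with $\sum_j1/g(j)<\infty$. With no knowledge of $n$, Taper can be set so that, for all $n\ge2$ and $C\ge4$,*
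$$T(n)=O(\sqrt C+\log n),\qquad CK(n)=O\big(\sqrt C\,g(\lceil\lg n\rceil)+\log^3n\big).$$

The bound in the abstract uses $g(j)=j\lg^2(j+1)$. The next theorem states the sense in which Theorems 1 and 2 are best possible.

**Theorem 3.** *The following hold for arbitrary algorithms, fair or not.*

*(a) For every $C$, every algorithm has cost $\Omega(C^{(1+\epsilon)/2})$ at some $n$ in case 1 of Theorem 1. If an algorithm has cost $O(C^{(1+\epsilon)/2})$ throughout case 1, then for every $C$ it has cost $\Omega(\log^\gamma n)$ at some $n$ in case 2.*

*(b) Let $g\ge1$ be nondecreasing. If an algorithm meets the bounds of Theorem 2 for all $n\ge2$ and $C\ge4$, then $\sum_j1/g(j)<\infty$. If $g(j)=o(j^2)$, the term $\log^3n$ in that guarantee cannot be replaced by $o(\log^3n)$.*

*(c) Fix $C$. An algorithm that succeeds with probability 1 for every $n$ has $K(n)=\Omega(\log n)$ for infinitely many $n$, whatever its latency.*

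When $n$ lies in a known range, we determine the optimum for every $C$.

**Theorem 4.** *Let $N=2^\ell$ be known, where $\ell\ge1$ is an integer. The optimal value of $\max_{2\le n\le N}\operatorname{cost}(n)$ over all algorithms is*
$$\Theta\big(\sqrt{C\log N}+\log N\log C\big).$$
*Moreover, for every $m\ge1$, Taper can achieve $T(n)=O(m\ell)$ and $K(n)=O(1/m+\ell e^{-m})$ for all $n\le N$. For sufficiently large $\ell$, any algorithm with $T(n)\le m\ell$ for all $n\le N$ has $K(n)=\Omega(1/m+\ell e^{-120m})$ for some $n\le N$.*

The optimum is monotone in $N$, so the displayed formula extends to every $N\ge2$.

The hard instances in Theorem 3(a) and (c) satisfy $C=O(\operatorname{poly}(n))$. Those in Theorem 4 have $n\ge N^{1/8}$, so they satisfy it whenever $C=O(\operatorname{poly}(N))$. Theorem 3(b) concerns guarantees for all pairs $(n,C)$, without this restriction.

Finally, we treat the dynamic model of [6], where an adaptive adversary activates packets over time and there is no global clock.

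**Theorem 5.** *In the dynamic model, with a known bound $N\ge2$ on the number of packets, the optimal worst-case cost is $\Theta(\sqrt{C\log N}+\log^2N)$.*

The $\Omega(\log^2N)$ part of Theorem 5 is due to Jurdziński and Stachowiak [13].

## 2 Related Work

With collision detection, Willard [18] achieves expected latency $O(\log\log n)$. Without it, the expected latency is $\Theta(\log n)$ [3, 14, 16]. Farach-Colton et al. [9] give lower bounds in terms of the error probability for uniform protocols. Jurdziński and Stachowiak [12, 13] study the role of clocks and of knowing $n$.

Several ingredients of our algorithms are known. Geometrically increasing sending probabilities appear in [12], in Aim-High, and in the Sift protocol of Jamieson, Balakrishnan and Tay [11, 17], where they limit collisions among an unknown number of contenders. Enlarging the range of guesses for $\lg n$ geometrically is also standard [7, 15]. Our dynamic algorithm ends with a version of Decrease Slowly [8, 12]. What is new in Taper is how it divides slots among the guesses.

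Our lower bounds use the classical observation that one slot can serve only a few scales of $n$; see [14]. Lemma 10 is a quantitative form of an argument of Alon, Bar-Noy, Linial and Peleg [1], whose result Newport [16] applied to wakeup. The Cauchy–Schwarz step in Lemma 8 parallels the use of Jensen's inequality in [5].

Collision costs were studied for contention resolution in [2, 4] and for static wakeup in [5]. The closest later work is Lowball [6]. In the dynamic model, for $\epsilon\le1/2$ and $C$ at least a constant times $\lg^{1/\epsilon}n$, it has expected latency $O(C^{1/2+\epsilon}\log C)$ and expected collision cost $O(\sqrt C)$. That paper also proves an $\Omega(\sqrt C)$ lower bound for algorithms that send independently with age-dependent probabilities. In the same regime, Theorem 5 gives the optimal cost $\Theta(C^{(1+\epsilon)/2}+C^{2\epsilon})$.

## 3 Algorithm Specification

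Taper takes a **budget** $H\ge1$ and a **profile** $\mu_1\ge\mu_2\ge\dots\ge0$ with $\sum_j\mu_j\le H$. Informally, $\mu_j$ is the time devoted to the guess $n\approx2^j$. We smooth the profile by setting
$$r_j=\max_{1\le i\le j}(2/3)^{j-i}\mu_i,\qquad m_j=\lfloor r_j\rfloor+1.$$

> **Taper** (stop at the first success)
>
> For $k=0,1,2,\dots$, set $J_k=2^k\lceil H\rceil$ and run **iteration** $k$:
>
> - For $j=J_k,J_k-1,\dots,1$, run **level** $j$: in each of $16m_j$ slots, send independently with probability $1/(2^{j+1}m_j)$.

Since $r_{j+1}=\max\{\mu_{j+1},\frac23r_j\}\le r_j$, the sequence $(m_j)$ is nonincreasing. Also, $\sum_jr_j\le3H$ and $\max\{1,r_j\}\le m_j\le2\max\{1,r_j\}$. Hence
$$m_j\ge\max\{1,\mu_j\},\qquad \sum_{j\le J}m_j\le3H+J,\qquad m_j\ge\tfrac12(2/3)^{j-i}m_i\quad(j\ge i).\tag{1}$$
In particular, iteration $k$ has at most $64J_k$ slots.

### 3.1 Context and Overview

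**A Baseline via a Flat Profile.** Suppose that each of $\ell$ guesses receives about $m$ slots. The first transmission typically occurs when the expected number of senders per slot is about $1/m$, and it collides with probability about $1/m$. Balancing the latency $m\ell$ against the collision cost $C/m$ gives $\sqrt{C\ell}$.

**Why Short Levels Suffice.** Aim-High stays at each probability long enough for a correct guess to succeed with high probability. Taper settles for constant probability at the correct level. The following levels are still unlikely to produce collisions, and the chance of surviving them falls doubly exponentially. The channel becomes crowded only with probability $e^{-\Omega(m)}$. This rare event accounts for the term $\log N\log C$.

**Why Taper the Profile?** If $n$ is well beyond the largest guess, almost every slot of an iteration collides. We therefore extend the guesses as far as $\lg n\approx H$, giving less time to the larger ones. This changes the latency by only a constant factor. A whole iteration of collisions is then likely only when $\lg n=\Omega(H)$. For our budgets, its cost $CH$ is then $O(\log^3n)$.

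## 4 Upper Bound

Suppose that packets send independently in a slot, with probabilities summing to $x$. We call $x$ the **contention**. Union bounds give
$$\Pr(\text{success})\ge x(1-x),\qquad \Pr(\text{collision})\le x^2/2.\tag{2}$$

Let $L=\lceil\lg n\rceil$ and $y_j=n/2^{j+1}$, so that $y_L\in(1/4,1/2]$. The contention in level $j$ is $y_j/m_j$. Call the level **crowded** if this exceeds $1/2$. No level $j\ge L$ is crowded.

**Lemma 1.** *Given that level $j$ is started, it has at most $8y_j^2/m_j$ collisions in expectation. If it is not crowded, it ends without a success with probability at most $e^{-8y_j}$.*

*Proof.* Apply (2) to each of its $16m_j$ slots. If the level is not crowded, each slot succeeds with probability at least $y_j/(2m_j)$. ∎

Call iteration $k$ **covering** if $J_k\ge L$.

**Lemma 2.** *Given that a covering iteration is started, it fails with probability at most $e^{-2}$. Its expected number of collisions is at most $11/m_L+16(3H+L)e^{-2m_L}$.*

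*Proof.* The first claim follows from Lemma 1 at level $L$. For the second, let $h<L$ be the largest crowded level, with $h=0$ if there is none. We split the levels into three groups.

*Levels $j\ge L$.* Here $y_j\le2^{L-j-1}$. By Lemma 1 and (1), these levels contribute at most
$$\sum_{j\ge L}\frac{8y_j^2}{m_j}\le\frac4{m_L}\sum_{i\ge0}(3/8)^i\le\frac7{m_L}.$$

*Levels $h<j<L$.* Level $j+1$ is not crowded, so level $j$ is reached with probability at most $e^{-8y_{j+1}}=e^{-4y_j}$. We have $m_j\ge m_L$, $e^{4y}\ge8y^3$ and $y_{L-1}>1/2$. The contribution is therefore at most
$$\sum_{j<L}\frac{8y_j^2e^{-4y_j}}{m_L}\le\frac1{m_L}\sum_{j<L}\frac1{y_j}\le\frac4{m_L}.$$

*Levels $1\le j\le h$.* If $h\ge1$, then $y_h>m_h/2\ge m_L/2$. Since level $h+1$ is not crowded, level $h$ is reached with probability at most $e^{-4y_h}\le e^{-2m_L}$. By (1), these levels have at most $16(3H+L)$ slots in total. ∎

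**Lemma 3.** *Let $M=\max\{1,\mu_L\}$. For every budget and profile, with absolute hidden constants,*
$$T(n)=O(H+L),\qquad K(n)=O\big(1/M+(H+L)e^{-2M}\big).$$

*Proof.* The non-covering iterations have at most $128L$ slots in total. They exist only if $L>H$. In that case $\mu_L\le H/L<1$, so $M=1$ and both bounds absorb these slots.

The first covering iteration has $J_k\le\max\{\lceil H\rceil,2L\}$. The $i$-th iteration after it has $O(2^i(H+L))$ slots, and by Lemma 2 it is reached with probability at most $e^{-2i}$. Summing over $i$ bounds the latency. The expected number of covering iterations started is $O(1)$, so Lemma 2 and $m_L\ge M$ bound the collisions. ∎

For Theorem 1, put $\ell=C^\epsilon$ and $Q=C^{(1+\epsilon)/2}$. Then
$$1<\ell<Q,\qquad C\ell=Q^2,\qquad Q=\ell^\alpha,\qquad CQ=Q^\beta.$$
We use the nonincreasing profile
$$\mu_j=\frac Q\ell\min\{1,(\ell/j)^2\}+\sqrt{Q/j}\cdot\mathbf 1[j\le Q].\tag{3}$$
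By comparison with an integral, each of the two terms sums to at most $2Q$. We take $H=4Q$.

### 4.1 Case 1: $\lg n\le C^\epsilon$

**Lemma 4.** *With profile (3), if $\lg n\le\ell$, then $\operatorname{cost}(n)=O(Q)$.*

*Proof.* We have $L\le2\ell$, so $H+L=O(Q)$ and $M\ge Q/(4\ell)=C^{(1-\epsilon)/2}/4$. Thus $C/M\le4Q$. Since $\epsilon<1$ is constant, $Ce^{-2M}=O(1)$. Now apply Lemma 3. ∎

### 4.2 Case 2: $\lg n>C^\epsilon$

The second term of (3) controls the cost of crowded levels. We state this in a form that also serves for Theorem 2.

**Lemma 5.** *Let $Q\ge1$ and $b\in[2,3]$ satisfy $CQ=Q^b$. Suppose that $H=O(Q)$ and that $\mu_j\ge\sqrt{Q/j}$ for all $j\le Q$. Then $C(H+L)e^{-2M}=O(L^b)$.*

*Proof.* If $L>Q$, the left side is $O(CL)=O(Q^{b-1}L)=O(L^b)$. Otherwise, put $z=Q/L\ge1$. The left side is then $O(L^bz^be^{-2\sqrt z})$, and $z^3e^{-2\sqrt z}$ is bounded. ∎

**Lemma 6.** *With profile (3), if $\lg n>\ell$, then $T(n)=O(L^\alpha)$ and $CK(n)=O(L^\gamma)$.*

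*Proof.* By Lemma 3, $T(n)=O(\ell^\alpha+L)=O(L^\alpha)$. Since $M\ge(Q/\ell)(\ell/L)^2$ and $\gamma\ge\max\{\alpha,2\}$,
$$C/M\le Q(L/\ell)^2=\ell^\alpha(L/\ell)^2\le L^\gamma.$$
By Lemma 5, the other term of the collision cost is $O(L^\beta)$. ∎

### 4.3 Performance of Taper

**Proof of Theorem 1.** Combine Lemmas 4 and 6. The same profile is used in both cases, and it depends only on $C$ and $\epsilon$. ∎

**Proof of Theorem 2.** Take $Q=\sqrt C$ and
$$\mu_j=\frac Q{g(j)}+\sqrt{Q/j}\cdot\mathbf 1[j\le Q],\qquad H=Q\Big(2+\sum_j\frac1{g(j)}\Big).$$
Lemma 3 gives the latency bound. In the collision cost, $C/M\le\sqrt C\,g(L)$. The other term is $O(L^3)$ by Lemma 5 with $b=3$. ∎

**Proof of the upper bounds in Theorem 4.** Take $\mu_j=m$ for $j\le\ell$, $\mu_j=0$ for $j>\ell$, and $H=m\ell$. For $n\le N$, Lemma 3 gives $T(n)=O(m\ell)$ and
$$K(n)=O(1/m+m\ell e^{-2m})=O(1/m+\ell e^{-m}).$$
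With $m=\sqrt{C/\ell}+\ln C$, the latency is $O(\sqrt{C\ell}+\ell\log C)$ and the collision cost is $O(\sqrt{C\ell}+\ell)$. ∎

## 5 Lower Bound

Fix $C$ and an arbitrary algorithm. A packet's coins determine its **schedule**: the set of slots in which it would send if it never observed a success. The schedules are independent and identically distributed, and their distribution does not depend on $n$. Within one schedule, slots may be correlated arbitrarily.

Let $p_t$ be the probability that a schedule contains slot $t$. Call $t$ a **singleton** if exactly one of the $n$ schedules contains it. The latency is the index of the first singleton. Every earlier slot that lies in two or more schedules is a collision.

**Lemma 7.** *Let $p\in[0,1]$.*

*(a) If $n$ is even and $X\sim\operatorname{Bin}(n,p)$, then $\Pr(X\ge2)\ge(1-(1-p)^{n/2})^2\ge\Pr(X\ge1)^2/4$.*

*(b) $\sum_{j\ge1}\Pr(\operatorname{Bin}(2^j,p)=1)\le2$.*

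*Proof.* Split the trials into two halves. If both halves contain a hit, then $X\ge2$. A union bound gives $\Pr(X\ge1)\le2(1-(1-p)^{n/2})$. This proves (a).

For (b), put $u_j=(1-p)^{2^j}$. If there is exactly one hit, then exactly one half contains a hit. So the $j$-th term is at most $2u_{j-1}(1-u_{j-1})=2(u_{j-1}-u_j)$, and the sum telescopes. ∎

### 5.1 Each Scale Needs Its Own Slots

Our main lemma shows that scale $2^j$ needs about $1/K(2^j)$ slots, and that different scales can share very few of them.

**Lemma 8.** *Let $J$ be a finite nonempty set of positive integers with maximum $j^*$. Suppose that $T(2^j)\le\Lambda$ for all $j\in J$. Put $R=\lfloor2\Lambda\rfloor$ and*
$$B=\{t\in[R]:p_t\ge2^{-j^*}/(32\Lambda)\}.$$
*Then*
$$|J|\le5|B|\qquad\text{and}\qquad\sum_{j\in J}\frac1{K(2^j)}\le6144\,|B|.$$

*Proof.* Let $n=2^j$ with $j\in J$. By Markov's inequality, $[R]$ contains a singleton with probability at least $1/2$. By a union bound,
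$$\Pr(\text{some schedule meets }[R]\setminus B)\le nR\,2^{-j^*}/(32\Lambda)\le1/16.\tag{4}$$
So $B$ contains a singleton with probability at least $7/16$. Summing over $j\in J$ and applying Lemma 7(b) to each slot gives $7|J|/16\le2|B|$. This proves the first inequality.

*Locating the first transmission.* Let $F_t$ be the probability that a schedule meets $[t]$, with $F_0=0$. Since $[R]$ contains a singleton with probability at least $1/2$, we have $F_R\ge1/(2n)$.

Couple each schedule with a uniform variable $U\in(0,1]$, independently across packets, so that its first slot is $t$ exactly when $U\in(F_{t-1},F_t]$. Define
$$I_j=\{t\in B:(F_{t-1},F_t]\cap(2^{-j-2},2^{-j-1}]\ne\emptyset\}.$$
The least of the $n$ uniform variables lies in $(\frac1{4n},\frac1{2n}]$ with probability at least
$$n\cdot\frac1{4n}\Big(1-\frac1{2n}\Big)^{n-1}\ge\frac18.$$
In that event, the first nonempty slot lies in $[R]$, and it belongs to $I_j$ unless the event in (4) occurs. Let $q_t$ be the probability that $t$ is the first nonempty slot. We conclude that $\sum_{t\in I_j}q_t\ge1/16$.

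*Bounding its collision probability.* Condition on all slots before $t$ being empty, an event of probability $a_t>0$. The schedules remain independent and identically distributed, so the number of senders in $t$ is binomial. It is positive with probability $q_t/a_t$.

By Lemma 7(a), the unconditional probability that $t$ is the first nonempty slot and is a collision is at least $a_t(q_t/a_t)^2/4\ge q_t^2/4$. The bound $q_t^2/4$ also holds when $a_t=0$. By Cauchy–Schwarz,
$$K(2^j)\ge\frac14\sum_{t\in I_j}q_t^2\ge\frac1{1024\,|I_j|}.$$

*Summing over scales.* The intervals $(F_{t-1},F_t]$ for $t\in B$ are disjoint, and so are the intervals $(2^{-j-2},2^{-j-1}]$ for $j\in J$. The nonempty intersections between the two families are therefore disjoint. Each contains the right endpoint of one of these $|B|+|J|$ intervals. Hence $\sum_j|I_j|\le|B|+|J|\le6|B|$, which proves the second inequality. ∎

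In particular, if $\operatorname{cost}(2^j)\le\Lambda$ for all $j\in J$, then $K(2^j)\le\Lambda/C$, and so
$$\frac{C|J|}{6144\,\Lambda}\le|B|\le2\Lambda,\qquad \Lambda=\Omega\big(\sqrt{C|J|}+|J|\big).\tag{5}$$

The slots of $B$ become collisions at a somewhat larger scale.

**Lemma 9.** *In the setting of Lemma 8, some integer $j$ with $\Lambda\le j\le j^*+26\Lambda$ has $K(2^j)\ge|B|/2$.*

*Proof.* Let $a=j^*+\lceil\Lambda\rceil+8$. By Lemma 7(b), the probabilities that $[R]$ contains a singleton, summed over all $n=2^j$, total at most $2R$. So this probability is at most $1/4$ for some integer $j\in(a,a+8R]$. Since $\Lambda\ge1$, this $j$ lies in the stated range.

For $t\in B$, we have $2^jp_t\ge2^{\Lambda+8}/(32\Lambda)\ge8$. By Lemma 7(a), slot $t$ lies in at least two schedules with probability at least $(1-e^{-4})^2>3/4$. It is therefore a collision before the first success with probability at least $1/2$. ∎

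### 5.2 The Probability of Missing Every Slot

To obtain the term $\log N\log C$, we show that the rare failures in Lemma 2 are unavoidable. The greedy construction in the next proof comes from Alon et al. [1]. We also use Harris's inequality [10]: for independent bits, the probability that several increasing events all occur is at least the product of their probabilities.

**Lemma 10.** *Let $A_1,\dots,A_R$ be subsets of a finite set $V$. Choose $j$ uniformly from $[k]$, and form $S$ by keeping each element of $V$ independently with probability $2^{-j}$. Then*
$$\Pr\big(|S\cap A_t|\ne1\text{ for all }t\in[R]\big)\ge e^{-12R/k}.$$

*Proof.* Start with $D=\emptyset$ and run stages $i=1,2,\dots$. In stage $i$, while some unmarked $t$ has $|A_t\setminus D|<2^{i+1}$, mark it, set $\sigma(t)=i$, and add $A_t$ to $D$. Every $t$ is eventually marked. Let $D_i$ be the set $D$ after stage $i$.

Fix $j$. We have $|D_j|\le\sum_{\sigma(t)\le j}2^{\sigma(t)+1}$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$,
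$$\Pr(S\cap D_j=\emptyset)\ge\exp\Big(-4\sum_{\sigma(t)\le j}2^{\sigma(t)-j}\Big).$$

If $\sigma(t)>j$, then $t$ was still unmarked after stage $\sigma(t)-1\ge j$, so $|A_t\setminus D_j|\ge2^{\sigma(t)}$. Put $z=2^{\sigma(t)-j-1}$. Lemma 7(a) and the inequalities $1-e^{-z}\ge z/(1+z)\ge e^{-1/z}$ give
$$\Pr\big(|S\cap(A_t\setminus D_j)|\ge2\big)\ge(1-e^{-z})^2\ge\exp(-4\cdot2^{j-\sigma(t)}).$$

These latter events are increasing and are jointly independent of $S\cap D_j$. If they all occur and $S\cap D_j=\emptyset$, then no $A_t$ meets $S$ in exactly one element. By Harris's inequality, this has probability at least $\exp(-4\sum_t2^{-|j-\sigma(t)|})$.

Finally, $\sum_j2^{-|j-\sigma(t)|}\le3$ for each $t$. Averaging over $j\in[k]$ with Jensen's inequality proves the claim. ∎

**Lemma 11.** *Let $N=2^\ell$ with $\ell$ sufficiently large, and let $m>0$. If $T(n)\le m\ell$ for all $n\in[N^{1/8},N]$, then some $n$ in this range has $K(n)=\Omega(1/m+\ell e^{-120m})$.*

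*Proof.* Apply Lemma 8 with $\Lambda=m\ell$ and $J$ the set of integers in $[\ell/8,\ell/4]$. Since $|J|\ge\ell/10$, we get $|B|\ge\ell/50$. Since $|B|\le2m\ell$, some $j\in J$ has $K(2^j)=\Omega(1/m)$. If $m\ge\ln\ell$, then $\ell e^{-120m}\le1/m$ and we are done. So assume that $m<\ln\ell$.

Draw $N$ independent schedules, and let $A_t$ be the set of packets whose schedule contains $t$. Apply Lemma 10 with $k=\lfloor\ell/4\rfloor\ge\ell/5$, and average over the schedules. The packets kept have no singleton in $[R]$ with probability at least $e^{-120m}\ge\ell^{-120}$.

For each $j\le k$, the expected number kept is at least $N^{3/4}$. By a Chernoff bound, fewer than $\sqrt N$ are kept with probability at most $\exp(-N^{3/4}/8)\le\ell^{-120}/2$. The selection is independent of the schedules, so conditioning on the number kept gives an ordinary instance of that size. Hence, for some $n\in[\sqrt N,N]$,
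$$\Pr([R]\text{ contains no singleton})\ge e^{-120m}/2.$$

Fix this $n$. Every $t\in B$ has $p_t\ge N^{-1/4}/(32\ell\ln\ell)$. Splitting the packets into two groups shows that $t$ lies in fewer than two schedules with probability at most
$$2e^{-\lfloor n/2\rfloor p_t}\le2\exp\big(-N^{1/4}/(96\ell\ln\ell)\big)\le\ell^{-120}/4.$$
Thus each $t\in B$ is a collision before the first success with probability at least $e^{-120m}/4$. This gives $K(n)\ge\ell e^{-120m}/200$. The worse of the two instances found satisfies the lemma. ∎

### 5.3 Optimality of Taper

**Proof of Theorem 3(a).** Let $\ell=C^\epsilon$ and $Q=\sqrt{C\ell}$. Let $J_1$ and $J_2$ be the sets of integers in $(\ell/2,\ell]$ and $(\ell,2\ell]$. Each has $\Omega(\ell)$ elements, so by (5) each contains some $j$ with $\operatorname{cost}(2^j)=\Omega(Q)$. For $J_1$, this is the first claim. For $J_2$, it gives an $n$ in case 2 with cost $\Omega(\ell^\alpha)=\Omega(\log^\alpha n)$.

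Now suppose that the cost in case 1 is at most $\Lambda=AQ$, for a constant $A\ge1$. Applying (5) to $J_1$ gives $|B|=\Omega(Q)$. Lemma 9 then supplies $j=\Theta(Q)$, with $j\ge Q>\ell$, such that
$$CK(2^j)=\Omega(CQ)=\Omega(Q^\beta)=\Omega(j^\beta).$$
One of these two instances in case 2 has cost $\Omega(\log^\gamma n)$. ∎

**Proof of Theorem 3(b).** Suppose that the bounds hold with hidden constant $A$ and base-2 logarithms. Fix $k\ge2$ and take $C=k^6$. For $j\le k$, we then have $T(2^j)\le2A\sqrt C$ and $K(2^j)\le2Ag(j)/\sqrt C$. Lemma 8 gives
$$\sum_{j\le k}\frac{\sqrt C}{2Ag(j)}\le6144\cdot4A\sqrt C.$$
So the partial sums of $1/g(j)$ are bounded independently of $k$.

For the second claim, any guarantee of the stated form implies $\operatorname{cost}(2)\le\Lambda$ for some $\Lambda=\Theta(\sqrt C)$. With $J=\{1\}$, (5) gives $|B|=\Omega(\sqrt C)$. By Lemma 9, some $j=\Theta(\sqrt C)$ has $CK(2^j)=\Omega(j^3)$. If $g(j)=o(j^2)$, then $\sqrt C\,g(j)=o(j^3)$ as $C\to\infty$. The additive term therefore cannot be $o(j^3)$. ∎

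**Proof of Theorem 3(c).** Let $\theta=1/200$ and fix any $k_0\ge8$. Let $s_j$ be the probability that $[R]$ contains a singleton when there are $2^j$ packets. Choose $R$ so large that $s_j\ge\theta$ for all $j\le k_0$. By Lemma 7(b), $\sum_js_j\le2R$, so there is a least $k$ with $s_k<\theta$, and $k>k_0$.

Put $n=2^k$. Call $t\in[R]$ *light* if $p_t<1/(4n)$, and *heavy* otherwise. We claim that a schedule contains a light slot with probability less than $1/(4n)$. If not, adding light slots one at a time yields a set that a schedule meets with some probability $u\in[\frac1{4n},\frac1{2n})$. Exactly one of $n$ schedules meets this set with probability $nu(1-u)^{n-1}\ge1/8$. That event produces a singleton, contradicting $s_k<\theta$.

For $1\le j\le k-7$, it follows that some one of $2^j$ schedules contains a light slot with probability at most $2^{-9}<\theta/2$. So there is a heavy singleton with probability at least $\theta/2$. By Lemma 7(b), there are at least $(k-7)\theta/4$ heavy slots.

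With $n$ packets, each heavy slot lies in at least two schedules with probability at least $(1-e^{-1/8})^2>2\theta$. Since $s_k<\theta$, it is a collision before the first success with probability at least $\theta$. Hence $K(2^k)\ge(k-7)\theta^2/4$. As $k_0$ was arbitrary, this holds for infinitely many $k$. ∎

**Proof of the lower bounds in Theorem 4.** The trade-off is Lemma 11. Let $\Lambda$ be the largest cost over $n\in[N^{1/8},N]$, which we may assume is finite. Applying (5) to the integers in $(\ell/2,\ell]$ gives $\Lambda=\Omega(\sqrt{C\ell}+\ell)$. If $\ell$ is bounded, this suffices, since then $\ell\log C=O(\sqrt C)$.

Otherwise, put $m=\Lambda/\ell=\Omega(1)$. Lemma 11 gives $m\ell=\Omega(C\ell e^{-120m})$, so $e^{121m}\ge me^{120m}=\Omega(C)$. Together with $m=\Omega(1)$, this yields $m=\Omega(\log C)$. Thus $\Lambda=\Omega(\ell\log C)$. ∎

## 6 Dynamic Arrivals

In the model of [6], an adversary activates at most $n$ packets over time. It chooses the activations for each slot knowing the past, but not the coins for that slot. A packet knows only its **age**, which is 0 when it is activated. Latency is measured from the first activation, which we place in slot 0.

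Fix integers $\ell\ge1$ and $m\ge8\ell$. Let $D$ be the least integer $a$ with $2^{-\ell}(1+1/m)^a/m>1/2$. A packet of age $a$ sends independently with probability
$$p(a)=\begin{cases}2^{-\ell}(1+1/m)^a/m,&a\le D,\\[2pt] \min\{1/2,\,16/a\},&a>D.\end{cases}$$
Since $(1+1/m)^m\ge2$, we have $1\le D\le m(\ell+\lceil\lg m\rceil)=O(m^2)$. Also, $\sum_{a\le D}p(a)\le(m+1)p(D)\le m$.

As in [6], we analyze the initial period of growth separately from the rare executions that outlast it. Let $x_t$ be the contention in slot $t$.

**Lemma 12.** *For every $n$, given any history up to the start of a slot $t\le D$, the expected latency is $O(m^2+n(m+\log n))$.*

*Proof.* Choose an integer $t_0=O(m^2+n(m+\log n))$ with $t_0>D$ such that $4n(m+16\ln 2t)\le t$ for all $t\ge t_0$.

Fix $t\ge t_0$. Each packet contributes at most $m+16\ln2t$ to the total contention before slot $2t$. So in any execution that passes through $[t,2t)$, at least $t/2$ of these slots have contention at most $1/2$.

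In each such slot, a packet activated in slot 0 sends with probability at least $8/t$. By (2), the conditional probability of success is at least $4/t$. Given any earlier history, the interval is therefore survived with probability at most $(1-4/t)^{t/2}\le e^{-2}$. The expected latency is at most $\sum_{i\ge0}2^{i+1}t_0e^{-2i}=O(t_0)$. ∎

**Lemma 13.** *If $n\le2^\ell$, the expected latency is $O(m\ell)$ and the expected number of collisions is $O(1/m)$.*

*Proof.* Suppose that $b_t$ packets are activated in an executed slot $t\le D$. With $x_{-1}=0$, we have $x_t-x_{t-1}=(x_{t-1}+b_t2^{-\ell})/m$. Summing gives
$$x_t\le\frac1m\Big(1+\sum_{s<t}x_s\Big).\tag{6}$$

Call an executed slot $t$ *calm* if $x_s\le1/2$ for all $s\le t$. This is determined before the coins of slot $t$ are tossed. Slot 0 is calm, and all calm slots precede $D$ because $p(D)>1/2$. Let $W$ be the total contention of the calm slots, and define
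$$Z_t=\mathbf 1[\text{no calm slot before }t\text{ succeeds}]\cdot\exp\Big(\frac12\sum_{\text{calm }s<t}x_s\Big).$$
By (2), a calm slot $t$ fails with conditional probability at most $e^{-x_t/2}$. So $(Z_t)$ is a nonnegative supermartingale with $Z_0=1$. At the last calm slot, $Z_t\ge e^{W/2-1/4}$. The maximal inequality $\Pr(\sup_tZ_t\ge z)\le1/z$ now gives
$$\Pr(W\ge w)\le e^{1/4-w/2}.\tag{7}$$

By (2), (6) and (7), the expected number of collisions in calm slots is at most
$$\mathbb E\Big[\sum_{\text{calm }t}x_t^2/2\Big]\le\frac{\mathbb E[W(1+W)]}{2m}=O(1/m).$$
Every calm slot $t\ge m\ell$ has $x_t\ge p(t)\ge1/m$. The expected number of calm slots is therefore at most $m\ell+m\,\mathbb E[W]=O(m\ell)$.

If no calm slot succeeds, the next slot $t\le D$ has $x_t>1/2$, and (6) forces $W>m/2-1$. By (7), this has probability $O(e^{-m/4})$. By Lemma 12 and $n\le2^{m/8}$, the conditional expected latency is then $O(m^2e^{m/8})$. These executions add $O(m^2e^{-m/8})=O(1/m)$ to both expectations. ∎

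**Proof of Theorem 5.** Take $\ell=\lceil\lg N\rceil$ and $m=8\ell+\lceil\sqrt{C/\ell}\rceil$. By Lemma 13, the cost is $O(m\ell+C/m)=O(\sqrt{C\ell}+\ell^2)$.

The adversary may activate all packets together, so Theorem 4 gives a lower bound of $\Omega(\sqrt{C\log N})$. For the other term, we use the theorem of Jurdziński and Stachowiak [13]. Without a global clock or collision detection, every Las Vegas wakeup algorithm for $N$ stations has worst-case expected latency $\Omega(\log^2N)$, even if $N$ is known. ∎

If no bound on $n$ is available, we may take $\ell=\lceil C^\epsilon\rceil$ with the same choice of $m$. The cost is then $O(C^{(1+\epsilon)/2}+C^{2\epsilon})$ whenever $C\ge\lg^{1/\epsilon}n$. Otherwise, charging $C$ to every slot in Lemma 12 gives $O(n\log^{O(1/\epsilon)}n)$, a bound of the same form as Lowball's.

## 7 Conclusion and Future Work

We have determined the optimal cost of wakeup over a known range of system sizes, for both static and dynamic arrivals. For static arrivals with no bound on $n$, we have found the optimal exponents in the two-case guarantee of Biswas and Young, together with a guarantee that needs no cases.

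Two questions remain. The upper and lower trade-offs in Theorem 4 have different constants in the exponent, and it would be interesting to know the exact rate. In the dynamic model with no bound on $n$, we do not know the best cost for very large $n$ that is compatible with optimal cost when $C\ge\lg^{1/\epsilon}n$.
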